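# TWO-SIDED INDEFINITE TRUST REGION SUBPROBLEMS FOR THE EIGENVALUES OF QUADRATIC MATRIX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stern and Wolkowicz characterized the global minimizers of a quadratic function under a two-sided indefinite quadratic constraint. We extend their theorem from a vector variable to an $n\times k$ matrix variable. The objective is any one eigenvalue of a quadratic matrix function. The constraint bounds, from both sides, any one eigenvalue of a second such function, or the common value of several consecutive eigenvalues. Global optimality is characterized by the inertia of a matrix pencil in one scalar parameter, without definiteness assumptions or a constraint qualification. The only case excluded is an affine constraint function with all of its eigenvalues constrained. Under a Slater condition two scalar multipliers suffice, a concave dual program in one variable has no gap, and for rational data one can decide in polynomial time whether the optimal value is below a given rational number. In contrast, two-sided bounds in the Loewner order make this decision NP-hard, even for a positive definite constraint.

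**Key words.** indefinite trust region subproblems, quadratic matrix functions, global optimality conditions, matrix pencils, inertia, hidden convexity

**AMS subject classifications.** 90C26, 90C46, 15A22, 15A42

## 1. Introduction.

The subproblem solved at each step of a trust region method is one of the few nonconvex programs whose global minimizers can be recognized from a Lagrange multiplier. For an ellipsoidal region this was shown by Gay [5] and Sorensen [15]. Stern and Wolkowicz [16] treated

$$(P_1)\qquad \begin{array}{ll}\min & y^TBy-2\psi^Ty\\ \text{subject to} & \beta\le y^TCy\le\alpha,\quad y\in\mathbb R^n,\end{array}$$

for arbitrary symmetric $B$ and $C$. Their Theorem 2.1 concerns a feasible $y$ for which $Cy\ne0$ or $\beta<0<\alpha$. Such a point is a global minimizer if and only if

$$(B-\lambda C)y=\psi,\qquad B-\lambda C\succeq0 \tag{1.1}$$

for some $\lambda$, where $\lambda\le0$ unless $y^TCy=\beta$, and $\lambda\ge0$ unless $y^TCy=\alpha$. They also obtained a concave dual program.

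The vector problem is now well understood. Linear terms in the constraint, convex reformulations and weaker regularity assumptions are studied in [12], [2], [13]. The S-lemmas with equality [21] and with interval bounds [20] settle when duality holds. See [19] for recent work on the remaining systems of two quadratic relations.

In this paper the variable is a matrix $Y\in\mathbb R^{n\times k}$, and the two quadratics take symmetric $k\times k$ values:

$$F(Y)=Y^TBY-\Psi^TY-Y^T\Psi+D,\qquad G(Y)=Y^TCY-Z^TY-Y^TZ+R .$$

Here $B,C,D,R$ are real symmetric and $\Psi,Z\in\mathbb R^{n\times k}$. Write $e_i(\cdot)$ for the $i$th smallest eigenvalue. Given $1\le j\le k$, $1\le a\le b\le k$ and $-\infty\le\beta\le\alpha\le\infty$, we study

$$(P)\qquad \begin{array}{ll}\min & \mu(Y):=e_j(F(Y))\\ \text{subject to} & \beta\le e_a(G(Y))=e_b(G(Y))\le\alpha .\end{array}$$

The choice $a=b$ bounds one eigenvalue from both sides. It covers the spectral norm shell $\beta\le\|Y\|^2\le\alpha$, and each of the matrix inequalities $G(Y)\preceq\alpha I$ and $G(Y)\succeq\beta I$. The choice $(a,b)=(1,k)$ requires $G(Y)=\gamma I$ for some $\gamma\in[\beta,\alpha]$. It covers the equation $G(Y)=0$, and hence the indefinite Stiefel manifolds. Problem $(P_1)$ is an instance with $k=1$.

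Our standing assumption is

$$C\neq0\quad\text{or}\quad (a,b)\ne(1,k). \tag{1.2}$$

It holds automatically when $a=b$ and $k\ge2$.

Ordinary Lagrangian duality fails for $(P)$, even with matrix multipliers. For example, let $n=k=j=2$ and $F(Y)=Y^T\operatorname{diag}(0,1)Y$, with the constraint $Y^TY=I$. The optimal value is $1$. But for $W\succeq0$ of unit trace, the Lagrangian $\operatorname{tr}(WF(Y))-\operatorname{tr}(\Lambda(Y^TY-I))$ is at most $1/2$ at one of the two permutation matrices.

We show that the Stern–Wolkowicz theory nevertheless extends to $(P)$. Semidefiniteness has to be replaced by the condition that a bordered matrix have fewer than $j$ negative eigenvalues. Under (1.2) we prove the following.

- Global optimality has a necessary and sufficient condition that needs no constraint qualification (Theorem 2.1).
- The optimal value is a convex function of the constrained eigenvalue. Under a Slater condition, a concave dual program in one variable is exact and attained (Theorem 5.1).
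- Under the same Slater condition, the decision version of $(P)$ with rational data is solvable in polynomial time (Theorem 6.1).
- If the sign "$=$" in the constraint is replaced by "$\le$", the decision problem is NP-hard (Theorem 6.2). For $k=1$ the two formulations coincide.

Several parts of the matrix problem have been studied before. The matrix S-lemma and Finsler lemma [18], [17] describe when a quadratic matrix relation implies $F(Y)\succeq0$, which corresponds to $j=1$. Beck [1] treats a trace objective with at most $k$ trace constraints. Trace minimization on indefinite Stiefel manifolds is solved in [9], [11] for semidefinite pencils without linear terms. With a linear term the trace problem is NP-hard, already for the constraint $Y^TY=I$ [14].

The closest results are two homogeneous theorems. One is the description of higher rank numerical ranges by Li and Sze [10]. The other is the max-min principle for pairs of Hermitian matrices announced by Karow [8]. Both produce a subspace from the inertia of a pencil. Our Lemma 3.2 is a variant of them, and we do not claim its idea as new. For the constraint $Y^TY=I$, which occurs in the spectral norm Procrustes problem [7], such a subspace directly yields a feasible point. For general $G$ it may lie at infinity, and the constraint may be degenerate. Our contribution is the treatment of this general case, of two-sided bounds on arbitrary eigenvalues, and of the limit of tractability. We claim nothing new for $k=1$.

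Section 2 gives the optimality conditions. They rest on the analysis in §3, where the constrained eigenvalue is held fixed. Section 4 draws a consequence for nonsymmetric matrices with a block border. The dual program is in §5, and the complexity results are in §6.

### 1.1. Notations.

For symmetric $M$, $\nu(M)$ is the number of negative eigenvalues. Thus $\nu(M)<j$ if and only if $e_j(M)\ge0$. The symbols $\preceq$ and $\prec$ refer to the Loewner order, and $\|\cdot\|$ is the spectral norm. Blocks separated by semicolons are stacked vertically. For a matrix or vector $X$, $\pi X$ denotes its last $k$ rows. The infimum in $(P)$ is $\mu^*$.

## 2. Optimality conditions.

We say that $Y$ has *level* $\gamma$ if $e_a(G(Y))=e_b(G(Y))=\gamma$. Let $\mathcal L$ be the set of all levels that occur, and let $J=\mathcal L\cap[\beta,\alpha]$ be the set of feasible levels. For $\gamma\in\mathcal L$ put

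$$v(\gamma)=\inf\{\mu(Y): Y\text{ has level }\gamma\}\in[-\infty,\infty).$$

The bordered matrices of the problem are

$$\mathcal F_t=\operatorname{diag}\left(0_{k-b},\,0_{a-1},\begin{pmatrix}B&-\Psi\\-\Psi^T&D-tI\end{pmatrix}\right),$$

$$\mathcal G_\gamma=\operatorname{diag}\left(-I_{k-b},\,I_{a-1},\begin{pmatrix}C&-Z\\-Z^T&R-\gamma I\end{pmatrix}\right).$$

The first two blocks correspond to slack variables. Indeed, $Y$ has level $\gamma$ exactly when $G(Y)-\gamma I$ has at most $k-b$ positive and at most $a-1$ negative eigenvalues. This means that $G(Y)-\gamma I=S_+^TS_+-S_-^TS_-$, where $S_+$ has $k-b$ rows and $S_-$ has $a-1$ rows. Therefore

$$Y\text{ has level }\gamma\iff X^T\mathcal G_\gamma X=0\ \text{ for some }X=(S_+;S_-;Y;I_k). \tag{2.1}$$

Every $X$ of this form satisfies $X^T\mathcal F_tX=F(Y)-tI$.

Define the dual function

$$h(\lambda)=\sup\{s:\ \nu(\mathcal F_s-\lambda\mathcal G_0)<j\}\in[-\infty,\infty).$$

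It is never $+\infty$, because the trailing $k\times k$ block is negative definite for large $s$. The matrix $\mathcal F_s$ decreases with $s$, and $\mathcal F_t-\lambda\mathcal G_\gamma=\mathcal F_{t-\lambda\gamma}-\lambda\mathcal G_0$. Hence

$$h(\lambda)+\lambda\gamma\ge t\iff e_j(\mathcal F_t-\lambda\mathcal G_\gamma)\ge0 . \tag{2.2}$$

In particular, the triples $(\lambda,\gamma,t)$ satisfying these inequalities form a closed set.

*Terminology.* A real number $\lambda$ is a *multiplier* for a point $Y$ of level $\gamma$ if

$$\nu(\mathcal F_{\mu(Y)}-\lambda\mathcal G_\gamma)<j .$$

The *Slater condition* is that $[\beta,\alpha]$ meets the interior of $\mathcal L$. Theorem 3.1 expresses it in terms of inertia.

**THEOREM 2.1.** *Assume* (1.2), *and let $Y$ be a feasible point of $(P)$ with level $\gamma$.*

1. *Suppose that $J\ne\{\gamma\}$. Then $Y$ is a global minimizer if and only if both of the following hold:*

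   (i) *if $J$ contains a number below $\gamma$, then $Y$ has a multiplier $\lambda\le0$;*

   (ii) *if $J$ contains a number above $\gamma$, then $Y$ has a multiplier $\lambda\ge0$.*

2. *Suppose that $J=\{\gamma\}$. Then $Y$ is a global minimizer if and only if*
$$\sup_{\lambda\in\mathbb R}\ e_j(\mathcal F_{\mu(Y)}-\lambda\mathcal G_\gamma)\ge0 .$$
*Under the Slater condition, this is equivalent to the existence of a multiplier for $Y$.*

*Proof.* We use Theorem 3.1, which is proved independently below. Part 2 is that theorem with $t=\mu(Y)$. The same theorem shows that $\mathcal L$ is an interval, and together with (2.2) it gives

$$v(\gamma')\ge h(\lambda)+\lambda\gamma'\qquad(\gamma'\in\mathcal L,\ \lambda\in\mathbb R), \tag{2.3}$$

$$v(\gamma')=\max_\lambda\,[h(\lambda)+\lambda\gamma']\qquad(\gamma'\in\operatorname{int}\mathcal L). \tag{2.4}$$

For Part 1, write $\mu=\mu(Y)$. If $\lambda$ is a multiplier, then (2.2) and (2.3) give

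$$v(\gamma')\ge\mu+\lambda(\gamma'-\gamma)\qquad(\gamma'\in\mathcal L).$$

So a nonpositive multiplier rules out better points at all levels $\gamma'\le\gamma$, and a nonnegative one does so for $\gamma'\ge\gamma$. Since $J\neq\{\gamma\}$, at least one of (i) and (ii) supplies a multiplier. This proves sufficiency.

Conversely, let $Y$ be a global minimizer, and let $\gamma<\bar\gamma\in J$. Choose $\gamma_i\in(\gamma,\bar\gamma)$ decreasing to $\gamma$. These levels are feasible and interior to $\mathcal L$. By (2.3) and (2.4) there are numbers $\lambda_i$ with

$$h(\lambda_i)+\lambda_i\gamma\le\mu\le h(\lambda_i)+\lambda_i\gamma_i .$$

Hence $\lambda_i\ge0$. Applying (2.3) at $\bar\gamma$ gives $\lambda_i(\bar\gamma-\gamma_i)\le v(\bar\gamma)-\mu$, so the $\lambda_i$ are bounded. By the closedness in (2.2), any limit point is a nonnegative multiplier for $Y$. This proves (ii), and the proof of (i) is symmetric. □

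The next proposition shows what becomes of the two conditions in (1.1). Put $\omega(\lambda)=k-b$ for $\lambda<0$, $\omega(0)=0$, and $\omega(\lambda)=a-1$ for $\lambda>0$.

**PROPOSITION 2.2.** *Let $\lambda$ be a multiplier for a point $Y$ of level $\gamma$. Then*
$$\nu(B-\lambda C)\le j-1-\omega(\lambda),$$
*and there is a vector $u\ne0$ such that*
$$(B-\lambda C)Yu=(\Psi-\lambda Z)u,\qquad F(Y)u=\mu(Y)u,\qquad \lambda(G(Y)-\gamma I)u=0 .$$

*Proof.* Let $M=\mathcal F_{\mu(Y)}-\lambda\mathcal G_\gamma$. Its principal submatrix $\operatorname{diag}(\lambda I_{k-b},-\lambda I_{a-1},B-\lambda C)$ has fewer than $j$ negative eigenvalues. This is the first assertion.

Take $X$ as in (2.1), so that $X^TMX=F(Y)-\mu(Y)I$. Then $M$ is negative semidefinite on a $j$-dimensional subspace of the range of $X$. Since $\nu(M)<j$, this subspace contains a nonzero vector $Xu$ in the span of the eigenvectors of $M$ with nonnegative eigenvalues. It follows that $MXu=0$.

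The block rows of this equation give $\lambda S_\pm u=0$, hence the third identity, and also the first identity. Multiplication by $X^T$ gives the second. □

*Remark 1.* Consider $(P_1)$ with $C\ne0$. Proposition 2.2 and the congruence with $\begin{pmatrix}I&y\\0&1\end{pmatrix}$ show that the multipliers are exactly the solutions $\lambda$ of (1.1). They form an interval. If $Cy\ne0$, then $y^TCy\in\operatorname{int}\mathcal L$, and Theorem 2.1 gives the sign rule stated after (1.1).

Now let $Cy=0$ and $\beta<0<\alpha$. For indefinite $C$, conditions (i) and (ii) together say that $0$ is a multiplier. For semidefinite $C$ they ask for a multiplier with $\lambda C\succeq0$, and then $0$ is a multiplier too. Thus we recover the characterization in [16, Theorem 2.1].

*Remark 2.* Assumption (1.2) cannot be dropped. Let $n=k=1$, $F(y)=-y^2$, $G(y)=y$ and $\alpha=\beta=0$. The only feasible point is optimal, but $e_1(\mathcal F_0-\lambda\mathcal G_0)\le-1$ for all $\lambda$. This is the exception known from [21].

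*Example 2.1.* Two distinct multipliers may be needed. Let $n=k=j=2$ and $F(Y)=(Y-W)^T(Y-W)$ with $W=\operatorname{diag}(1,3)$. Require $Y^TY=\gamma I$ with $1\le\gamma\le9$. At $Y=2I$ we have $\gamma=4$ and $\mu(Y)=1$, and the pencil splits into the blocks

$$\begin{pmatrix}1-\lambda&-1\\-1&4\lambda\end{pmatrix},\qquad\begin{pmatrix}1-\lambda&-3\\-3&8+4\lambda\end{pmatrix}.$$

Their determinants are $-(2\lambda-1)^2$ and $-(2\lambda+1)^2$, and the multipliers are exactly $\pm1/2$. So $Y$ is a global minimizer. Neither bound is active, yet $0$ is not a multiplier.

## 3. Analysis of a single level.

**THEOREM 3.1.** *Assume* (1.2).

1. *The set $\mathcal L$ is an interval, possibly empty or a single point. Its interior consists of those $\gamma$ for which $\mathcal G_\gamma$ has at least $k$ positive and at least $k$ negative eigenvalues.*
2. *For $\gamma\in\mathcal L$ and $t\in\mathbb R$,*
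$$v(\gamma)\ge t\iff\sup_{\lambda\in\mathbb R}e_j(\mathcal F_t-\lambda\mathcal G_\gamma)\ge0 .$$
3. *If $\gamma\in\operatorname{int}\mathcal L$, this supremum is attained.*

The proof uses three lemmas.

### 3.1. The homogeneous problem.

The following lemma is the form of the results in [8], [10] that we need. Reduction to canonical blocks and pairing of eigenvalues are also the method of [10].

**LEMMA 3.2.** *Let $A$ and $H$ be real symmetric matrices of order $N\ge j$. There is a $j$-dimensional subspace on which the form $H$ vanishes and the form $A$ is negative definite if and only if $\sup_\lambda e_j(A-\lambda H)<0$.*

*Proof.* On such a subspace $x^T(A-\lambda H)x\le-\epsilon\|x\|^2$, with $\epsilon>0$ independent of $\lambda$. The Courant–Fischer theorem gives necessity. We prove sufficiency in three steps.

*Step 1.* Call $(A,H)$ *simple* if $H$ is nonsingular and $H^{-1}A$ has distinct eigenvalues. Suppose that the pair is simple and that $\nu(A-\lambda H)\ge j$ for all real $\lambda$.

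Eigenvectors $x,x'$ of $H^{-1}A$ for different eigenvalues satisfy $x^THx'=x^TAx'=0$. Since $H$ is nonsingular, $x^THx\ne0$ for every eigenvector. Hence $\mathbb R^N$ splits into lines and planes that are mutually orthogonal for both forms, as follows.

For a real eigenvalue $\rho$, normalize $x^THx=\pm1$ and call this sign the *type* of $\rho$. The corresponding block of $A-\lambda H$ is $\pm(\rho-\lambda)$.

For a nonreal pair $\rho,\bar\rho$, normalize $x=u+\mathrm iw$ by $x^THx=2$. In the basis $u,w$ the block is

$$\begin{pmatrix}\operatorname{Re}\rho-\lambda&\operatorname{Im}\rho\\ \operatorname{Im}\rho&\lambda-\operatorname{Re}\rho\end{pmatrix}. \tag{3.1}$$

It has exactly one negative eigenvalue for each $\lambda$. One of the vectors $u\pm w$ has $H$-value zero and negative $A$-value.

Let $c$ be the number of planes. If $c\ge j$, we are done. Otherwise put $r=j-c$. List the eigenvalues of positive type as $\rho_1<\rho_2<\cdots$, and those of negative type as $\rho_1'>\rho_2'>\cdots$. Letting $\lambda\to\pm\infty$ shows that each list has at least $r$ members. Moreover,

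$$\rho_i<\rho'_{r+1-i}\qquad(1\le i\le r),$$

since otherwise $\nu(A-\rho_iH)\le c+(i-1)+(r-i)<j$. The sum of the normalized eigenvectors for $\rho_i$ and $\rho'_{r+1-i}$ has $H$-value zero and $A$-value $\rho_i-\rho'_{r+1-i}<0$. These $r$ sums and the $c$ vectors from the planes span the required subspace.

*Step 2.* Drop simplicity, but suppose that $\nu(A-\lambda H)\ge j$ for all $\lambda$ and that $H$ has at least $j$ eigenvalues of each sign. Equivalently,

$$e_j(A\cos\theta-H\sin\theta)<0\qquad(|\theta|\le\pi/2).$$

By compactness this persists under small perturbations of the pair. Simple pairs are dense, since they are defined by the nonvanishing of a nonzero polynomial. Apply Step 1 to simple pairs tending to $(A,H)$, and take a limit point of the subspaces. We obtain a $j$-dimensional subspace on which $H$ vanishes and $A$ is negative semidefinite.

*Step 3.* Assume only that $\sup_\lambda e_j(A-\lambda H)<0$. Choose $\epsilon>0$ so that $A'=A+\epsilon I$ satisfies $\nu(A'-\lambda H)\ge j$ for all $\lambda$. For each integer $m\geq1$, Step 2 applies to the pair $\operatorname{diag}(A',mI_{2j})$, $\operatorname{diag}(H,I_j,-I_j)$. It gives a matrix $(X_m;S_m)$ with $j$ orthonormal columns such that

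$$X_m^THX_m+S_m^T\operatorname{diag}(I_j,-I_j)S_m=0,\qquad X_m^TA'X_m+mS_m^TS_m\preceq0 .$$

Thus $\|S_m\|^2\le\|A'\|/m$. A limit point $X$ of the $X_m$ has orthonormal columns and satisfies $X^THX=0$ and $X^TAX\preceq-\epsilon I$. □

### 3.2. From subspaces to feasible points.

For symmetric $H$ of order $N>k$, let

$$\mathcal N=\{X\in\mathbb R^{N\times k}:X^THX=0\},\qquad\mathcal N^\circ=\{X\in\mathcal N:\det\pi X\ne0\}.$$

Only members of $\mathcal N^\circ$ can be normalized to the form in (2.1).

**LEMMA 3.3.** *Suppose that $\mathcal N^\circ\ne\emptyset$, and that some vector $w$ satisfies $\pi w=0$ and $w^THw\ne0$. Then $\mathcal N^\circ$ is dense in $\mathcal N$.*

*Proof.* Choose coordinates in which $H=\operatorname{diag}(I_p,-I_q,0)$; in them $\pi$ is some fixed linear map. Replacing $H$ by $-H$ if necessary, assume $p\le q$. Then $q\ge1$.

A matrix $(U;V;W)$ lies in $\mathcal N$ exactly when $U^TU=V^TV$. This means that $V=O\,(U;0)$ for some orthogonal $O$ of order $q$. So $\mathcal N$ is parametrized by triples $(U,O,W)$ with $U$ and $W$ unrestricted. The parameter space has two components, distinguished by $\det O$. Each is a connected real analytic manifold on which $\det\pi X$ is analytic. It therefore suffices to show that $\det\pi X$ vanishes identically on neither component.

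Take $X\in\mathcal N^\circ$, with parameters $(U,O,W)$. If $\operatorname{rank}U<q$, compose $O$ with a reflection that fixes the range of $(U;0)$ pointwise. This represents the same $X$ on the other component.

Otherwise $\operatorname{rank}U=p=q$. Put

$$X'=X-\frac{2ww^THX}{w^THw}.$$

Then $X'\in\mathcal N$ and $\pi X'=\pi X$, so $X'\in\mathcal N^\circ$. Let $(U',O',W')$ be parameters for $X'$. Write $w=(w_1;w_2;w_3)$. Since $\|w_1\|\ne\|w_2\|$, the vector

$$g=\frac{2(w_1-O^Tw_2)}{\|w_1\|^2-\|w_2\|^2}$$

is defined and nonzero. The first two blocks of $X'$ are $(I-w_1g^T)U$ and $(O-w_2g^T)U$. As $U$ has full row rank,

$$O'(I-w_1g^T)=O-w_2g^T .$$

Hence $O'$ and $O$ agree on the hyperplane $g^\perp$. They are not equal, because $Ow_1\ne w_2$. Thus $O^TO'$ is a reflection, and $X'$ is represented on the other component. □

**LEMMA 3.4.** *If $H$ has at least $k$ eigenvalues of each sign, then $\mathcal N^\circ\ne\emptyset$.*

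*Proof.* Choose $X_1,X_2\in\mathbb R^{N\times k}$ with $X_1^THX_1\succ0\succ X_2^THX_2$. After a small perturbation, $\pi X_1$ is nonsingular. The matrix $[X_1\ X_2]^TH[X_1\ X_2]$ has $k$ eigenvalues of each sign. So for some nonsingular $T$, the matrix $[P\ Q]=[X_1\ X_2]T$ satisfies

$$[P\ Q]^TH[P\ Q]=\operatorname{diag}(I_k,-I_k),\qquad\operatorname{rank}\,[\pi P\ \ \pi Q]=k .$$

Take polar decompositions $\pi P=K_1O_1$ and $\pi Q=K_2O_2$, with $K_i\succeq0$ and $O_i$ orthogonal. The rank condition gives $K_1+K_2\succ0$. The matrix $X=PO_1^T+QO_2^T$ satisfies $X^THX=0$ and $\pi X=K_1+K_2$. □

*Proof of Theorem* 3.1. Let $\Omega$ be the open set of those $\gamma$ for which $\mathcal G_\gamma$ has at least $k$ eigenvalues of each sign. For $\gamma\in\Omega$, Lemma 3.4 with $H=\mathcal G_\gamma$ gives $X\in\mathcal N^\circ$. Then $X(\pi X)^{-1}$ has the form in (2.1), so $\Omega\subset\mathcal L$.

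Conversely, let $\gamma_1<\gamma<\gamma_2$ with $\gamma_1,\gamma_2\in\mathcal L$. The corresponding matrices $X_i$ in (2.1) satisfy $X_i^T\mathcal G_\gamma X_i=(\gamma_i-\gamma)I$. Hence $\gamma\in\Omega$. This proves Part 1.

For Part 2, suppose first that $v(\gamma)<t$. Take $Y$ of level $\gamma$ with $\mu(Y)<t$, and $X$ as in (2.1). The form $\mathcal G_\gamma$ vanishes on the range of $X$, and $\mathcal F_t$ is negative definite on a $j$-dimensional subspace of this range. By Lemma 3.2 the supremum is negative.

Now suppose that the supremum is negative. Take a basis of the subspace given by Lemma 3.2, and append $k-j$ zero columns. The resulting $X$ satisfies

$$X^T\mathcal G_\gamma X=0,\qquad\nu(X^T\mathcal F_tX)\ge j .$$

Lemma 3.3 applies to $H=\mathcal G_\gamma$. Indeed, $\mathcal N^\circ\ne\emptyset$ because $\gamma\in\mathcal L$. Also, (1.2) says that $\mathcal G_\gamma$ remains nonzero when its last $k$ rows and columns are deleted, which provides $w$.

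The inertia inequality is an open condition, so we may assume that $\pi X$ is nonsingular. Then $X(\pi X)^{-1}=(S_+;S_-;Y;I)$, where $Y$ has level $\gamma$ and $\nu(F(Y)-tI)\ge j$. Thus $v(\gamma)<t$.

Finally, let $\gamma\in\Omega$. Since $j\le k$, the continuous function $e_j(\mathcal F_t-\lambda\mathcal G_\gamma)$ tends to $-\infty$ as $|\lambda|\to\infty$. This proves Part 3. □

## 4. Nonsymmetric block border perturbations.

In this section the constraint is $Y^TCY=I_k$, where $C$ is nonsingular and has at least $k$ positive eigenvalues. Then $\mathcal G_1=\operatorname{diag}(C,-I_k)$ and $1\in\operatorname{int}\mathcal L$. Consider

$$A(t)=\mathcal G_1^{-1}\mathcal F_t=\begin{pmatrix}C^{-1}B&-C^{-1}\Psi\\ \Psi^T&tI-D\end{pmatrix}.$$

For a border of width one, the trust region problem is used in [16, §4] to find values of $t$ for which the spectrum is real. For a border of width $k$, each index $j$ gives a bound on the nonreal part of the spectrum.

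**THEOREM 4.1.** *Under the assumptions of this section, the following hold.*

1. *If $t\le\mu^*$, then $A(t)$ has at most $2(j-1)$ nonreal eigenvalues, counted with multiplicity.*
2. *Every multiplier for a global minimizer is an eigenvalue of $A(\mu^*)$ of algebraic multiplicity at least two.*

*Proof.* By Theorem 3.1 there is a real $\lambda$ for which $M=\mathcal F_t-\lambda\mathcal G_1$ has $\nu(M)<j$. The rest of Part 1 is a classical count (cf. [6]). Suppose that $\mathcal G_1^{-1}M=A(t)-\lambda I$ has at least $j$ nonreal pairs. This persists when $M$ is replaced by $M+\epsilon I$ with small $\epsilon>0$. The new matrix is nonsingular and has fewer than $j$ negative eigenvalues. These properties persist for a nearby simple pair $(M',H')$. But by (3.1), each nonreal pair contributes a negative eigenvalue to $M'$, a contradiction.

For Part 2, the proof of Proposition 2.2 gives $x=Xu\ne0$ with $A(\mu^*)x=\lambda x$ and $x^T\mathcal G_1x=0$. So $\mathcal G_1x$ is a left eigenvector for $\lambda$ that is orthogonal to the right eigenvector $x$. This is impossible for a simple eigenvalue. □

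## 5. A concave dual program.

We return to the general problem $(P)$. Suppose that $B-\lambda C$ is nonsingular, and put $i=j-\omega(\lambda)-\nu(B-\lambda C)$. The inertia formula for Schur complements gives

$$h(\lambda)=e_i\Big(D-\lambda R-(\Psi-\lambda Z)^T(B-\lambda C)^{-1}(\Psi-\lambda Z)\Big)$$

if $i\ge1$, and $h(\lambda)=-\infty$ otherwise. For $(P_1)$ this is the function $-\psi^T(B-\lambda C)^{-1}\psi$ on the interval where $B-\lambda C\succ0$.

For $j>1$ the function $h$ need not be concave, so we use its concave hull

$$\bar h(\lambda)=\sup\{\theta h(\lambda_1)+(1-\theta)h(\lambda_2):\ 0\le\theta\le1,\ \theta\lambda_1+(1-\theta)\lambda_2=\lambda\}.$$

Terms of weight zero are omitted. Two points suffice here because the weights are subject to only two linear equations. When $J\ne\emptyset$, let $\beta'\le\alpha'$ be its endpoints, and define the concave function

$$\sigma(\lambda)=\inf_{\gamma\in J}\lambda\gamma=\begin{cases}\lambda\beta',&\lambda>0,\\0,&\lambda=0,\\ \lambda\alpha',&\lambda<0.\end{cases}$$

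**THEOREM 5.1.** *Assume* (1.2). *Then $v$ is convex on $\mathcal L$, with the value $-\infty$ allowed. If the Slater condition holds, then*

$$\mu^*=\max_{\lambda\in\mathbb R}\ [\bar h(\lambda)+\sigma(\lambda)].$$

*Proof.* A proper convex combination of two distinct levels is interior to $\mathcal L$. Convexity follows by applying (2.4) at that point and (2.3) at the two levels.

Averaging (2.3) at $\lambda_1$ and $\lambda_2$ gives $\bar h(\lambda)+\sigma(\lambda)\le v(\gamma)$ for every $\gamma\in J$. This is weak duality, and it settles the case $\mu^*=-\infty$. If $J$ is a single point, the result follows from (2.4).

So let $\mu^*$ be finite and $\beta'<\alpha'$. Put

$$\mathcal S=\{(\lambda,\gamma):h(\lambda)+\lambda\gamma\ge\mu^*\}.$$

This set is closed, and by (2.3),

$$\lambda(\gamma'-\gamma)\le v(\gamma')-\mu^*\qquad\big((\lambda,\gamma)\in\mathcal S,\ \gamma'\in J\big). \tag{5.1}$$

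Let $J_+$ consist of those $\gamma\in(\beta',\alpha')$ for which $(\lambda,\gamma)\in\mathcal S$ with some $\lambda\ge0$. Define $J_-$ in the same way with $\lambda\le0$. By (2.4) these two sets cover $(\beta',\alpha')$. They are relatively closed, because (5.1) bounds $\lambda$ locally uniformly in $\gamma$.

If some $\gamma$ lies in both sets, take corresponding numbers $\lambda_1\le0\le\lambda_2$. Averaging with weights for which their mean is zero gives $\bar h(0)\ge\mu^*$, as required.

Otherwise, by connectedness, one of the sets is the whole interval. By symmetry suppose that it is $J_+$. Take $(\lambda_i,\gamma_i)\in\mathcal S$ with $\lambda_i\ge0$ and $\gamma_i\downarrow\beta'$. If $\beta'$ is finite, then (5.1) bounds the $\lambda_i$, and a limit point $\lambda\geq 0$ satisfies $h(\lambda)+\lambda\beta'\ge\mu^*$. If $\beta'=-\infty$, then (5.1) gives $\lambda_i\to0$. For large $i$ we have $h(\lambda_i)\ge\mu^*-\lambda_i\gamma_i\ge\mu^*$, and closedness gives $h(0)\ge\mu^*$. □

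*Remark 3.* For $F(Y)=Y^TBY$ and the constraint $Y^TY=I_k$ with $k\le n$, we have $h(\lambda)=0$ for $\lambda\le e_j(B)$ and $h(\lambda)=-\infty$ otherwise. The theorem then reads $\mu^*=e_j(B)$. It is thus a common extension of the Courant–Fischer theorem and of strong duality for $(P_1)$.

## 6. Complexity.

**THEOREM 6.1.** *For rational instances of $(P)$ that satisfy* (1.2) *and the Slater condition, and for rational $t$, one can decide in polynomial time whether $\mu^*<t$. The dimensions $n,k$ and the indices $j,a,b$ are part of the input.*

*Proof.* By convexity of $v$, the infimum over $J$ equals the infimum over $[\beta,\alpha]\cap\operatorname{int}\mathcal L$. By Theorem 3.1, $\mu^*<t$ is therefore equivalent to

$$\exists\gamma\in[\beta,\alpha]\ \ \forall\lambda:\qquad \nu(\mathcal G_\gamma)\ge k,\quad\nu(-\mathcal G_\gamma)\ge k,\quad\nu(\mathcal F_t-\lambda\mathcal G_\gamma)\ge j .$$

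By Descartes' rule, the inertia of a symmetric matrix can be read from the signs of the coefficients of its characteristic polynomial. Here these coefficients are polynomials in $(\gamma,\lambda)$, computable in polynomial time by interpolation. In a fixed number of variables, a cylindrical algebraic decomposition, with the signs on its cells, is computable in polynomial time [3]. Such a decomposition of the $(\gamma,\lambda)$-plane decides the sentence. □

Under the Slater condition this covers $G(Y)\preceq\alpha I$ and $G(Y)\succeq\beta I$ separately. Imposing both amounts to replacing the equality in $(P)$ by an inequality, with $(a,b)=(1,k)$.

**THEOREM 6.2.** *For rational data, it is NP-hard to decide whether some $Y$ satisfies*
$$e_k(F(Y))<0,\qquad 0\preceq G(Y)\preceq I .$$
*This remains true when $n=k$, $C\succ0$ and $Z=0$.*

*Proof.* We reduce from the NP-complete problem of deciding whether a simple graph on $d$ vertices has a cut with at least $c\ge1$ edges [4]. Let $Q$ be the identity plus the Laplacian of the graph, so that $I\preceq Q\preceq2dI$. Put $q=4c+d$. The maximum of $s^TQs$ over $s\in\{\pm1\}^d$ is at least $q$ if the cut exists, and at most $q-4$ otherwise.

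*Step 1: Matrix inequalities for the cut.* Put

$$\tau=\frac1{3q},\qquad\kappa=\frac1{18dq},\qquad\delta=\kappa\tau .$$

Let $P_0=(q-2)Q^{-1}$. For $1\le l\le d$, let $P_l$ be diagonal, with $l$th diagonal entry $1+2\tau$ and all other diagonal entries $3d/\tau$. Set $N_l=I-\kappa P_l$ for $0\le l\le d$. Then $\frac12I\preceq N_l\preceq I$. We make two claims.

(A) If the cut exists, then some $\Gamma$ with $0\prec\Gamma\preceq I$ satisfies $\Gamma\succeq N_l+\delta I$ for $1\le l\le d$, and $e_1(\Gamma-N_0)\le-\delta$.

(B) If some $\Gamma\preceq I$ satisfies $\Gamma\succeq N_l-\delta I$ for $1\le l\le d$, and $e_1(\Gamma-N_0)\le\delta$, then the cut exists.

For (A), take $s\in\{\pm1\}^d$ with $s^TQs\ge q$, and let $\Gamma=I-\kappa ss^T$. For $l\ge1$, the reciprocals of the diagonal entries of $P_l-\tau I$ sum to at most $1/(1+\tau)+\tau/2\le1$. Hence $ss^T\preceq P_l-\tau I$, which gives $\Gamma\succeq N_l+\delta I\succ0$. For $u=Qs$ we have

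$$u^T(ss^T-P_0)u=(s^TQs)(s^TQs-q+2)\ge2s^TQs\ge\|u\|^2/d\ge\tau\|u\|^2 .$$

This gives $e_1(\Gamma-N_0)\le-\delta$.

For (B), let $\Delta=(I-\Gamma)/\kappa\succeq0$. Then $\Delta_{ll}\le1+3\tau$ for every $l$, and some unit vector $u$ satisfies

$$u^T\Delta u\ge(q-2)u^TQ^{-1}u-\tau\ge(q-3)u^TQ^{-1}u>0 .$$

Put $s=\Delta u/(u^T\Delta u)^{1/2}$. The Cauchy–Schwarz inequality gives $s_l^2\le\Delta_{ll}\le1+3\tau$, and also

$$s^TQs\ge\frac{(u^Ts)^2}{u^TQ^{-1}u}\ge q-3>(1+3\tau)(q-4).$$

A convex function attains its maximum over a cube at a vertex. So the cut exists.

*Step 2: The instance.* Put

$$\eta=\frac{\delta^2}{8d},\qquad A_l=lN_l+N_0,\qquad E_l=\frac\eta2A_l\qquad(1\le l\le d).$$

Then $I\preceq A_l\preceq2dI$. Let $m=d^2$ and $n=k=m+d$. Write the vectors of $\mathbb R^n$ as $(x_1,\dots,x_d,z)$ and those of $\mathbb R^k$ as $(p_1,\dots,p_d,u)$, with all blocks in $\mathbb R^d$. We take $(a,b)=(1,k)$ and define $G$ and $F$ by the quadratic forms of their bordered matrices:

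$$\mathcal G_0:\quad\sum_l\big(x_l^TE_lx_l-p_l^TE_lp_l\big)+z^Tz,$$

$$\mathcal F_0:\quad\sum_l\Big[-l\big(x_l^TE_lx_l-p_l^TE_lp_l\big)+2\eta\,x_l^TE_lp_l+2(x_l-p_l)^TE_lu\Big]+z_d^2-u^TN_0u .$$

Here $z_d$ is the last coordinate of $z$. Note that $C\succ0$ and $Z=0$.

Let $\epsilon=\delta\eta^4/(36d)$ and $T=\operatorname{diag}(\epsilon I_m,I_d)$. We shall prove that the cut exists if and only if

$$F(Y)\prec0,\qquad0\preceq G(Y)\preceq T^2 \tag{6.1}$$

is solvable. The functions $T^{-1}F(YT)T^{-1}$ and $T^{-1}G(YT)T^{-1}$ then form the required instance. They have the same $C$ and $Z$, and all their coefficients are computable in polynomial time.

For symmetric $\Gamma$ of order $d$, consider the form $\mathcal F_0-\lambda\mathcal G_0+\lambda u^T\Gamma u$. The variable $z$ decouples and contributes $d-r(\lambda)$ negative eigenvalues, where

$$r(\lambda)=d\ \ (\lambda\le0),\qquad r(\lambda)=1\ \ (0<\lambda\le1),\qquad r(\lambda)=0\ \ (\lambda>1).$$

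Let $M(\lambda)$ be the matrix of the form in the remaining variables. Its block for $(x_l,p_l)$ is

$$\begin{pmatrix}-(\lambda+l)&\eta\\ \eta&\lambda+l\end{pmatrix}\otimes E_l .$$

This block has $d$ eigenvalues of each sign, all of modulus at least $\eta^2/2$. Eliminating these blocks gives $\nu(M(\lambda))=m+\nu(S(\lambda))$, with the Schur complement

$$S(\lambda)=\lambda\Gamma-N_0+\sum_{l=1}^d\frac{\eta^2}{(\lambda+l)^2+\eta^2}\,A_l . \tag{6.2}$$

The terms of the sum with $|\lambda+l|\ge\delta/2$ have total norm at most $8d^2\eta^2/\delta^2\le\delta/4$.

*Step 3: A cut gives a solution.* Take $\Gamma$ from (A). We check that $\nu(S(\lambda))\ge r(\lambda)$ for all $\lambda$.

- If $|\lambda+l|<\delta/2$ for some $l$, then $S(\lambda)\preceq l(N_l-\Gamma)+\frac34\delta I\prec0$.
- For all other $\lambda\le0$, we have $S(\lambda)\preceq-N_0+\frac14\delta I\prec0$.
- For $0<\lambda\le1$, we have $S(\lambda)\preceq\Gamma-N_0+\frac14\delta I$, which has a negative eigenvalue.

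Hence the full form has at least $m+d=k$ negative eigenvalues for every $\lambda$. Since $\Gamma\succ0$, the form $\mathcal G_0-u^T\Gamma u$ has $k$ eigenvalues of each sign. Apply Theorem 3.1 to the constraint function $G-\operatorname{diag}(0,\Gamma)$, with $\gamma=t=0$ and $j=k$. It gives $Y$ with $G(Y)=\operatorname{diag}(0,\Gamma)$ and $F(Y)\prec0$. This $Y$ solves (6.1).

*Step 4: A solution gives a cut.* Let $Y$ solve (6.1), and let $\Gamma$ be the trailing $d\times d$ block of $G(Y)$. Then $0\preceq\Gamma\preceq I$ and $\|G(Y)-\operatorname{diag}(0,\Gamma)\|\le2\epsilon$.

For every $\lambda$, the matrix $\mathcal F_0-\lambda\mathcal G_0+\lambda\operatorname{diag}(0_n,G(Y))$ is negative definite on the range of $(Y;I)$. With $\zeta=2d\epsilon$, it follows that

$$\nu(M(\lambda)-\zeta I)\ge m+r(\lambda)\qquad(|\lambda|\le d).$$

Since $\zeta\le\eta^2/4$, the shift preserves the inertia of the $(x,p)$ block, and changes its inverse by at most $8\zeta/\eta^4$ in norm. The block coupling $(x,p)$ with $u$ has squared norm at most $2d^3\eta^2\le1$. So the shift changes the Schur complement by at most $9\zeta/\eta^4=\delta/2$. Consequently $S(\lambda)$ has at least $r(\lambda)$ eigenvalues below $\delta/2$ whenever $|\lambda|\le d$.

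By (6.2), $S(-l)\succeq l(N_l-\Gamma)$ and $S(1)\succeq\Gamma-N_0$. Since $r(-l)=d$ and $r(1)=1$, the matrix $\Gamma$ satisfies the hypotheses of (B). Hence the cut exists. □
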